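# A contraction principle for the trimmed mean, and its finite-sample risk in Kolmogorov neighbourhoods

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Confidence interval, contraction principle, Kolmogorov neighbourhood, least favourable distribution, L-estimation, peakedness, trimmed mean.

*AMS subject classifications:* Primary 62F35, 62G30; secondary 60E15, 62F25.

## ABSTRACT

Among symmetric distributions within Kolmogorov distance $\epsilon$ of the normal, the asymptotic variance of the $\alpha$-trimmed mean $T_n$, $\epsilon<\alpha<\frac12$, is known to be largest at one with a gap about the origin. We ask whether this remains the worst case for the exact distribution of $T_n$. We show that a trimmed mean of independent symmetric errors is, conditionally, a Rademacher sum whose coefficients increase with the absolute errors. Hence, at every sample size, making the absolute errors stochastically smaller raises no convex risk and at most doubles any tail probability. It follows that the supremum of $P(|T_n-\theta|>c)$ over the neighbourhood lies between one and two times its value at the gap distribution with its outlying mass sent to infinity. For fixed $\alpha$, and $c$ of exact order $n^{-1/2}$, the difference is exponentially small in $n$. Among L-estimators with nonnegative weights-generating functions of bounded variation, the comparison of convex risks holds precisely for mixtures of trimmed means. Within that class a single trimmed mean has minimax asymptotic variance.

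## RÉSUMÉ

Une moyenne tronquée d'erreurs symétriques indépendantes est, conditionnellement, une somme de Rademacher, et vérifie donc un principe de contraction. Dans un voisinage de Kolmogorov symétrique de la loi normale, une seule loi donne ainsi les probabilités d'erreur maximales à un facteur 2 près, pour toute taille d'échantillon. Si la proportion tronquée est fixe et supérieure au rayon, l'écart est exponentiellement petit à tout niveau de confiance fixé. Parmi les L-estimateurs à poids positifs ou nuls et à variation bornée, la comparaison des risques convexes caractérise les mélanges de moyennes tronquées.

## 1. INTRODUCTION AND SUMMARY

Suppose that a sample from $F(x-\theta)$, with $F$ symmetric, has ordered values $X_{1:n}\le\cdots\le X_{n:n}$. For $1\le k<n/2$ the trimmed mean is

$$T_n=\frac1{n-2k}\sum_{i=k+1}^{n-k}X_{i:n}.$$

By equivariance we take $\theta=0$. For $0<\epsilon<\frac12$, let $\mathcal K_\epsilon(\Phi)$ be the class of symmetric $F$ with $\sup_x|F(x)-\Phi(x)|\le\epsilon$.

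Take $k=[\alpha n]$ with $\epsilon<\alpha<\frac12$, and put $a=\Phi^{-1}(\frac12+\epsilon)$ and $b=\Phi^{-1}(1-\alpha+\epsilon)$. Wiens, Wu and Zhou (1998, Theorem 2.1) found that the largest asymptotic variance of $\sqrt n\,T_n$ in $\mathcal K_\epsilon(\Phi)$ is

$$V_\alpha=\frac{1-2\alpha+2a\phi(a)+2b\{\alpha b-\phi(b)\}}{(1-2\alpha)^2}.\tag{1.1}$$

It is attained when $F$ has no mass in $(-a,a)$ and equals $\Phi-\epsilon$ on $[a,b]$. They recommended the proportion $\alpha_*$ which minimizes $V_\alpha$, having computed that $V_{\alpha_*}$ is close to the minimax bound of Huber (1964).

In (1.1) the limit in $n$ is taken before the supremum over $F$. A guarantee for a given sample requires the supremum first. *Is the distribution with a central gap still least favourable when $n$ is finite?*

The tails, which play no part in (1.1), must now be specified. Let $F_*$ be the symmetric distribution with

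$$F_*(x)=\max\{\tfrac12,\ \Phi(x)-\epsilon\},\qquad 0\le x<\infty,$$

and with mass $\epsilon$ at each of $\pm\infty$. Write $P_*$ for probability under $F_*$, setting $|T_n|=\infty$ if an infinite observation survives the trimming. For symmetric $F$ and $G$, write $F\preceq G$ if $|X|$ is stochastically smaller under $F$ than under $G$. This is the peakedness order of Birnbaum (1948). We prove the following.

(1) If $F\preceq G$, then for all $n$ and $k$, all convex $\ell\ge0$ and all $c\ge0$,

$$E_F\,\ell(T_n)\le E_G\,\ell(T_n),\qquad P_F(|T_n|>c)\le2P_G(|T_n|>c).\tag{1.2}$$

(2) For all $n$, $k$ and $c\ge0$,

$$P_*(|T_n|>c)\le\sup_{F\in\mathcal K_\epsilon(\Phi)}P_F(|T_n|>c)\le2P_*(|T_n|>c).\tag{1.3}$$

(3) If $k=[\alpha n]$ with $\alpha\in(\epsilon,\frac12)$ fixed, and $c\sqrt n$ stays in a compact subset of $(0,\infty)$, then for some $\kappa>0$

$$\sup_{F\in\mathcal K_\epsilon(\Phi)}P_F(|T_n|>c)=P_*(|T_n|>c)+O(e^{-\kappa n}).\tag{1.4}$$

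Some restriction on $c$ is needed, since (1.4) is false for $c=\epsilon/n$.

(4) An L-estimator with a nonnegative weights-generating function of bounded variation satisfies the first inequality of (1.2), for all $n$, $\ell$ and $F\preceq G$, if and only if it is a mixture of trimmed means. Among such mixtures the $\alpha_*$-trimmed mean minimizes the maximum asymptotic variance in $\mathcal K_\epsilon(\Phi)$.

We recall what was known. For the untrimmed mean, (1.2) is the contraction principle of Kahane and Kwapień; see Ledoux and Talagrand (1991, Theorem 4.4). Birnbaum (1948) had shown that the factor 2 is then unnecessary for continuous unimodal densities. Huber (1968) obtained exact finite-sample minimax intervals in neighbourhoods which admit asymmetry. There bias dominates, and the lengths do not tend to zero. For the trimmed mean, Stigler (1973) found the limit law at each fixed $F$. It is not normal when $F$ has a gap at a trimming quantile, as many members of $\mathcal K_\epsilon(\Phi)$ do. Bun and Steinke (2019) bounded the finite-sample mean squared error under symmetry. Oliveira, Orenstein and Rico (2025) gave deviation bounds in terms of moments, and accurate Gaussian approximations under light trimming. These bounds do not identify a worst case in $\mathcal K_\epsilon(\Phi)$, where no moment is bounded.

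The results have a direct use in interval estimation. Let $k=[\alpha n]$ as in (3), fix $\gamma\in(0,1)$, and let $c_n(\gamma)\le\infty$ be the $(1-\gamma)$-quantile of $|T_n|$ under $F_*$. It can be found by simulating from this one distribution. By (1.3), the interval $T_n\pm c_n(\gamma/2)$ has coverage at least $1-\gamma$ throughout $\mathcal K_\epsilon(\Phi)$, for every $n$. No interval $T_n\pm c$ with $c<c_n(\gamma)$ has this property. Asymptotic normality under $F_*$ gives

$$\sqrt n\,c_n(\gamma)\to V_\alpha^{1/2}\,\Phi^{-1}(1-\gamma/2),$$

so at the 95% level the factor 2 costs about 14% in length in large samples. By (1.4), the shorter interval $T_n\pm c_n(\gamma)$ misses its nominal level by at most an exponentially small amount, uniformly in $F$.

Two observations underlie the proofs.

(1) If the observations are examined in decreasing order of absolute value, trimming ceases once each sign has appeared $k$ times. Everything retained before then has the same sign, and can be treated as a single term with a random sign. This gives (1.2) and (1.3), in Section 2.

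(2) A distribution can be rough only by departing from $F_*$, and such a departure lowers the variance. At a fixed confidence level the second effect exceeds the first by a factor of order $\sqrt n$. This gives (1.4), in Section 3.

Other L-estimators are treated in Section 4. We have not determined whether the remainder in (1.4) vanishes for large $n$, or whether the second inequality of (1.2) extends to all mixtures of trimmed means.

## 2. A CONTRACTION PRINCIPLE

As in Efron's (1969) treatment of Student's statistic, we fix the absolute values and let the signs vary. Let $r_1\ge\cdots\ge r_n\ge0$, let $s$ be uniform on $\{-1,1\}^n$, and put

$$p_i=\#\{j\le i:\ s_j=s_i\}.$$

List the numbers $s_ir_i$ with $s_i=1$ by increasing index, and then the others by decreasing index. The list is nonincreasing, and $s_ir_i$ is in position $p_i$ from one of its ends. Hence $s_ir_i$ is retained exactly when $k<p_i\le n-k$.

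Let $\tau$ be the first $t$ for which each sign occurs at least $k$ times among $s_1,\dots,s_t$. Set $\tau=n$ if there is no such $t$. Define

$$I=\{i\le\tau:\ k<p_i\le n-k\}.$$

**LEMMA 2.1.** *There is a sign $\eta$, depending only on $s$, such that the trimmed mean of $s_1r_1,\dots,s_nr_n$ satisfies*

$$(n-2k)T_n=\eta\sum_{i\in I}r_i+\sum_{i>\tau}s_ir_i.\tag{2.1}$$

*Given $(\tau,I)$, the signs $\eta,s_{\tau+1},\dots,s_n$ are independent and uniform.*

*Proof.* If $i>\tau$, then each sign has occurred at least $k$ times before $i$, so that $k<p_i\le n-k$. One of the two signs occurs at most $k$ times among $s_1,\dots,s_\tau$, so the $s_i$ with $i\in I$ are all equal. Call their value $\eta$, taking $\eta=s_1$ if $I$ is empty. This gives (2.1).

Reversing $s_1,\dots,s_\tau$ together preserves $(\tau,I)$ and reverses $\eta$. Reversing one $s_i$ with $i>\tau$ preserves $(\tau,I,\eta)$. These maps are bijections of each level set of $(\tau,I)$, so all values of $(\eta,s_{\tau+1},\dots,s_n)$ are equally likely on it. □

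**THEOREM 2.2.** *Let $T_n$ and $T_n'$ be the trimmed means of two sets of independent symmetric variables, $X_1,\dots,X_n$ and $X_1',\dots,X_n'$. Suppose that $|X_i|$ is stochastically smaller than $|X_i'|$ for each $i$. Then for convex $\ell\ge0$ and $c\ge0$,*

$$E\,\ell(T_n)\le E\,\ell(T_n'),\qquad P(|T_n|>c)\le2P(|T_n'|>c).$$

*For each $k$, the constant 2 is the smallest which serves for all $n$ and all such variables.*

*Proof.* Couple the samples so that $|X_i|\le|X_i'|$. The ordered absolute values then satisfy $r_i\le r_i'$. Apart from their order, the two samples are distributed as $(s_ir_i)$ and $(s_ir_i')$, with $s$ independent of $(r,r')$. Condition on $(r,r',\tau,I)$. By Lemma 2.1, the two trimmed means have the forms $\sum\eta_jx_j$ and $\sum\eta_jx_j'$, where $0\le x_j\le x_j'$ and the $\eta_j$ are independent uniform signs.

The function $E\,\ell(\sum\eta_jx_j)$ is even and convex in each $x_j$, and so is nondecreasing in $x_j\ge0$. Also, by Ledoux and Talagrand (1991, Theorem 4.4),

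$$P\Big(\Big|\sum\eta_jx_j\Big|>c\Big)\le2P\Big(\Big|\sum\eta_jx_j'\Big|>c\Big)\quad\text{whenever all }|x_j|\le|x_j'|.$$

Taking expectations proves both inequalities.

For the last claim take $r'=(1,\dots,1)$, $r=(1,\dots,1,0)$ and $c=1-2/(n-2k)$, with $n-2k\ge3$. The ratio of the two probabilities is

$$\frac{P\{\mathrm{Bin}(n-1,\frac12)\le k\}}{P\{\mathrm{Bin}(n,\frac12)\le k\}},$$

which tends to 2 as $n\to\infty$. □

For symmetric $F$, let $q_F$ be the quantile function of $|X|$, extended to an odd function on $(-1,1)$. We may take $X_i=q_F(U_i)$, where the $U_i$ are independent and uniform on $(-1,1)$. For $F_*$ this function is

$$q_*(v)=\begin{cases}\Phi^{-1}\{\frac12(1+v)+\epsilon\},&0<v<1-2\epsilon,\\ \infty,&1-2\epsilon\le v<1.\end{cases}$$

On $(0,1)$ we have $q_*\ge a$, and $q_F\le q_*$ for every $F\in\mathcal K_\epsilon(\Phi)$.

**COROLLARY 2.3.** *The inequalities (1.3) hold. Further, let $M\ge\Phi^{-1}(1-\epsilon)$. Among members of $\mathcal K_\epsilon(\Phi)$ supported in $[-M,M]$, the one with $q_F=\min(q_*,M)$ on $(0,1)$ maximizes $E_F\,\ell(T_n)$ for all $n$, $k$ and convex $\ell\ge0$.*

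*Proof.* In the proof of Theorem 2.2, the conditioning fixes the set of retained indices. If one of these has $r_i'=\infty$, the conditional tail inequality is trivial. Otherwise that proof applies unchanged. This gives the upper bound in (1.3).

For $L\ge\Phi^{-1}(1-\epsilon)$, define $F_L$ by

$$q_{F_L}(v)=\min\{q_*(v),\,L(1+v)\},\qquad0<v<1.\tag{2.2}$$

Then $F_L=F_*$ on $[0,L)$, and $\Phi-\epsilon\le F_L\le1\le\Phi+\epsilon$ on $[L,\infty)$. Hence $F_L\in\mathcal K_\epsilon(\Phi)$.

Let $L\to\infty$ with the $U_i$ fixed. If every retained $q_*(U_i)$ is finite, the trimmed mean eventually equals that under $F_*$. If not, $(n-2k)T_n/L$ tends to a nonempty signed sum of terms $1+|U_i|$, which is almost surely nonzero, and so $|T_n|\to\infty$. This gives the lower bound.

The distribution given by $\min(q_*,M)$ belongs to $\mathcal K_\epsilon(\Phi)$ for the same reason as $F_L$. The last assertion therefore follows from Theorem 2.2. □

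## 3. REMOVAL OF THE FACTOR 2

In this section $k=[\alpha n]\ge1$ and $v_0=1-2\alpha$. For $F\in\mathcal K_\epsilon(\Phi)$, put

$$\Delta(F)=\int_0^{v_0}\{q_*^2(v)-q_F^2(v)\}\,dv\ \ge0.$$

The next theorem, with the lower bound in (1.3), implies (1.4). It also shows that any distribution which is worse than $F_*$ must be exponentially close to it between the trimming quantiles.

**THEOREM 3.1.** *Let $0<\epsilon<\alpha<\frac12$ and $0<z_0<z_1<\infty$. There are constants $C,\kappa>0$ such that*

$$P_F(|T_n|>c)\le P_*(|T_n|>c)-\kappa\Delta(F)+Ce^{-\kappa n}\tag{3.1}$$

*for all $n$, all $F\in\mathcal K_\epsilon(\Phi)$ and all $c$ with $z_0\le c\sqrt n\le z_1$.*

Fix $v_0<v_1<v_2<1-2\epsilon$, and put $\bar q=q_*(v_2)$. Below, $C$, $\kappa$ and the constants in $O$-terms depend only on these choices and on $\epsilon,\alpha,z_0,z_1$. They may change from line to line. The letter $q$ denotes an odd nondecreasing function with $q\le q_*$ on $(0,1)$. A subscript $*$ refers to $q=q_*$, and $Z$ is a standard normal variable independent of all others.

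Let $W_1>\cdots>W_n$ be the ordered values of the $|U_i|$, and let $s_1,\dots,s_n$ be the corresponding signs. With $\tau$, $I$ and $\eta$ as in Section 2, put

$$A=-U_{k:n},\qquad B=U_{n+1-k:n},\qquad R=\min(A,B),$$

$$N=n-\tau,\qquad J=\tau-2k,\qquad D_q=\sum_{i\in I}q(W_i).$$

If $R>0$, then $R=W_\tau$, the set $I$ has $J$ elements, and the $W_i$ with $i\in I$ lie between $A$ and $B$. By Hoeffding's inequality, the event

$$\Omega=\{A,B\in[v_0/2,v_2],\ N\ge v_0n/2\}$$

has probability at least $1-Ce^{-\kappa n}$.

Condition on $\tau$ and on $(s_i,W_i)$ for $i\le\tau$. This determines whether $\Omega$ occurs. Since $\tau$ depends only on the signs, on $\Omega$ the remaining $U_i$ form a sample of size $N$ from the uniform distribution on $(-R,R)$. Let $Y_q$ be the sum of $q$ over this sample. By (2.1), the conditional probability that $|T_n|\le c$ is $\pi_q(D_q)$, where

$$\pi_q(d)=P(|d+Y_q|\le y),\qquad y=(n-2k)c.$$

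Each term of $Y_q$ has variance $\sigma_q^2=R^{-1}\int_0^Rq^2$. Put $\delta=\sigma_*^2-\sigma_q^2$. Because $q_*\ge a$,

$$\sigma_*^2\ge a^2,\qquad R^{-1}\int_0^R(q_*-q)\le\delta/a.\tag{3.2}$$

In the next two lemmas $R\in[v_0/2,v_2]$ and $N$ are nonrandom, and the bounds are uniform in $R$, $q$ and $y>0$. Part (i) of the first is in the spirit of Odlyzko and Richmond (1985) on high convolution powers. Part (ii) is akin to Berry–Esseen bounds of Zolotarev's type, which improve as the summands approach normality (see Mattner 2024). Here it is closeness to $F_*$ that matters.

**LEMMA 3.2.** (i) *If $0\le d\le d'$, then $\pi_*(d)\ge\pi_*(d')-Ce^{-\kappa N}$.*

(ii) *If $\delta\le a^2/2$, then for all $x$,*

$$\left|P(Y_q\le x)-P(Y_*\le x)-\Phi\Big(\frac{x}{\sigma_q\sqrt N}\Big)+\Phi\Big(\frac{x}{\sigma_*\sqrt N}\Big)\right|\le\frac{C\delta}{\sqrt N}+Ce^{-\kappa N}.$$

*Proof.* By enlarging $C$ we may assume that $N$ is large.

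(i) A term of $Y_*$ has density $f(x)=\phi(x)/R$ on $a<|x|<q_*(R)$. For $|t|\le1$, let $f_t$ be the density proportional to $e^{tx}f(x)$, with mean $\mu_t$. These densities vanish outside $[-\bar q,\bar q]$, have uniformly bounded variation, and form a compact subset of $L^1$ as $(R,t)$ varies. Hence their variances are bounded away from zero. Their characteristic functions are uniformly $O(1/|u|)$, and are bounded in modulus away from 1 outside each neighbourhood of zero.

Fourier inversion now gives the local limit theorem, with two derivatives, for the $N$-fold convolution $f_{N,t}$ of $f_t$, uniformly in $R$ and $t$. In particular, at $x=N\mu_t$ we have $f_{N,t}(x)>0$ and

$$(\log f_{N,t})''(x)=-\frac{1+o(1)}{N\operatorname{var}(f_t)}<0.$$

The difference $\log f_{N,t}-\log f_{N,0}$ is linear in $x$, and the values $\mu_t$ cover an interval $[-\mu,\mu]$ with $\mu>0$ independent of $R$. Thus the even density $f_{N,0}$ is log-concave on $[-\mu N,\mu N]$. Its restriction to this interval is symmetric and unimodal, so the integral of the restriction over $[-d-y,-d+y]$ is nonincreasing in $d\ge0$. The omitted mass is at most $Ce^{-\kappa N}$, by Hoeffding's inequality.

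(ii) We may assume that $\delta>0$. Let $\chi$ and $\chi_*$ be the characteristic functions of single terms of $Y_q$ and $Y_*$. For $0\le t\le1$ put $\chi_t=(1-t)\chi_*+t\chi$ and $w_t=\sigma_*^2-t\delta\ge a^2/2$. The function to be bounded has Fourier–Stieltjes transform

$$\Psi(u)=N\int_0^1\left\{(\chi-\chi_*)\chi_t^{N-1}-\tfrac12\delta u^2e^{-Nw_tu^2/2}\right\}dt.$$

On $[-\bar q,\bar q]$, the derivative of $\cos ux+\frac12u^2x^2$ with respect to $x$ is at most $u^4\bar q^3/6$ in modulus. So (3.2) gives

$$\chi-\chi_*=\tfrac12\delta u^2+O(\delta u^4),\qquad|\chi-\chi_*|\le|u|\delta/a.$$

Also $\chi_t=e^{-w_tu^2/2}+O(u^4)$, and there is $u_0>0$ such that $0<\chi_t\le e^{-a^2u^2/8}$ for $|u|\le u_0$. In this range, therefore,

$$|\Psi(u)|\le CN\delta\,(u^4+Nu^6)\,e^{-a^2Nu^2/8},$$

and the integral of $|\Psi(u)/u|$ over it is at most $C\delta/N$.

Choose $\beta>0$ so that $|\chi_*|\le1-2\beta$ for $|u|\ge u_0$, and put $L=\beta a/\delta$. Then $|\chi_t|\le1-\beta$ for $u_0\le|u|\le L$. The integral of $|\Psi(u)/u|$ over this set is at most

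$$2L\,\frac{N\delta}{a}(1-\beta)^{N-1}+N\delta\int_{u_0}^\infty ue^{-a^2Nu^2/4}\,du\le Ce^{-\kappa N}.$$

We now use Esseen's smoothing inequality (Petrov 1975, Chapter V). If $G_1$ is a distribution function, $G_2$ is differentiable and of bounded variation with the same limits at $\pm\infty$, and $G_1-G_2$ has transform $\Psi$, then

$$\sup|G_1-G_2|\le C\int_{-L}^L|\Psi(u)/u|\,du+\frac{C\sup|G_2'|}{L}.$$

Take $G_1$ to be the distribution function of $Y_q$. The local limit theorem gives $\sup|G_2'|\le C/\sqrt N$, and (ii) follows. □

Define

$$g(d,w)=P(|d+\sqrt{wN}\,Z|\le y),\qquad H(d)=-\frac{\partial g}{\partial w}(d,\sigma_*^2).$$

The function $g$ is nonincreasing in $d\ge0$. Its first two derivatives in $w$ are uniformly bounded for $w\ge a^2/2$.

**LEMMA 3.3.** *For each $\zeta>0$ there are $\delta_1>0$ and $N_1$ such that, if $\delta\le\delta_1$, $N\ge N_1$ and $0\le d\le d'$, then*

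$$\pi_q(d)\ge\pi_*(d')+\delta\{H(d')-\zeta\}-Ce^{-\kappa N}.$$

*Proof.* Let $0<\omega\le\min(1,a^2/2)$, and suppose that $\delta\le\omega^2$. Put

$$\tilde\pi(d)=\Big(1-\frac\delta\omega\Big)\pi_*(d)+\frac\delta\omega\,g(d,\sigma_*^2-\omega).$$

Uniformly in $d$, each of $\pi_q(d)$ and $\tilde\pi(d)$ equals

$$\pi_*(d)+\delta H(d)+O\Big(\delta\omega+\frac{\delta}{\omega\sqrt N}+e^{-\kappa N}\Big).$$

For $\pi_q$ this follows from Lemma 3.2(ii) and Taylor's theorem. For $\tilde\pi$ it follows from Taylor's theorem and the Berry–Esseen bound $\pi_*(d)=g(d,\sigma_*^2)+O(N^{-1/2})$.

By Lemma 3.2(i), $\tilde\pi(d)\ge\tilde\pi(d')-Ce^{-\kappa N}$. Apply the expansion at $d$ and at $d'$. The result follows on choosing $\omega$ small, $\delta_1=\omega^2$, and then $N_1$ large. □

Since $H$ takes both signs, we must show that its average is positive.

**LEMMA 3.4.** (i) *Let $t_n\in(0,v_1]$ and $t_n\to t$, and condition on $R>t_n$. Then $A$ and $B$ tend in probability to $r=\max(t,v_0)$, and $N/n$ tends in probability to $v_0$. The sequence $\eta D_*/\sqrt n$ is tight, and each of its limit laws is symmetric and unimodal.*

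(ii) *If $\Lambda$ is symmetric and unimodal and $z>0$, then*

$$\Pi(w)=P(|\Lambda+\sqrt{v_0w}\,Z|\le z)$$

*is continuous on $[0,\infty)$, with $\Pi'(w)<0$ for $w>0$.*

(iii) *There is $h_0>0$ such that, for all sufficiently large $n$, uniformly in $v\in(0,v_1]$ and $c\sqrt n\in[z_0,z_1]$,*

$$E\{R^{-1}H(D_*)1_\Omega\mid R>v\}\ge h_0.$$

*Proof.* (i) The density of $(A,B)$ is proportional to $\{(1-x)(1-x')\}^{k-1}(x+x')^{n-2k}$. The $n$th root of this expression converges, uniformly on $[0,1]^2$, to

$$\{(1-x)(1-x')\}^\alpha(x+x')^{1-2\alpha}.$$

The limit is symmetric and strictly log-concave. Its maximizer on $[t,1]^2$ is therefore unique and on the diagonal, and differentiation shows it to be $(r,r)$. Laplace's method gives the convergence of $(A,B)$.

Let $\tau'$ be the time needed to see each sign $k$ times in an infinite sequence of uniform signs. Then

$$P(\tau'=2k+j)=\binom{2k+j-1}{k-1}2^{1-2k-j},\qquad j\ge0.$$

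Successive terms have ratio $(2k+j)/(2k+2j+2)<1$. For $0\le j\le n-2k$,

$$P(J=j,\ R>t_n)=P(\tau'=2k+j)\,P(W_{2k+j}>t_n),$$

and both factors decrease in $j$. Hence the conditional mass function of $J$ is nonincreasing. For the same reason $J$ is conditionally stochastically smaller than $\tau'-2k$, which is $O_p(\sqrt n)$ by Chebyshev's inequality. This gives $N/n\to v_0$.

If $U'$ is an independent uniform variable on $(0,1)$, then $\eta(J+U')$ is symmetric and unimodal. This property is preserved by scaling and by weak limits. Since $D_*=J\{q_*(r)+o_p(1)\}$, (i) follows.

(ii) Continuity holds because $\Lambda$ has no atom at $\pm z$. For $w>0$, the heat equation gives $\Pi'(w)=v_0p'(z)$, where $p$ is the density of $\Lambda+\sqrt{v_0w}\,Z$. By Khintchine's theorem, $\Lambda$ is a mixture of uniform laws on intervals $[-l,l]$, $l\ge0$. Let $\varphi$ be the density of $\sqrt{v_0w}\,Z$. Such a law contributes $\{\varphi(z+l)-\varphi(z-l)\}/(2l)$ to $p'(z)$ if $l>0$, and $\varphi'(z)$ if $l=0$. Both are negative.

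(iii) Take any sequences of values of $v$ and $c$. Pass to a subsequence along which $v$ converges, $y/\sqrt n\to z>0$, and the conditional law of $\eta D_*/\sqrt n$ converges to that of some $\Lambda$. By (i), the conditional probability of $\Omega$ tends to 1. On $\Omega$, $R^{-1}H(D_*)$ is a bounded continuous function of $(R,\,N/n,\,y/\sqrt n,\,\eta D_*/\sqrt n)$. The expectation therefore tends to $-\Pi'(w)/r$, where $w=r^{-1}\int_0^rq_*^2$. This is positive by (i) and (ii). As the sequences were arbitrary, (iii) follows. □

*Proof of Theorem 3.1.* Since $\Delta(F)\le\bar q^{\,2}$, it suffices to treat large $n$. Write $q=q_F$ and

$$Q=P_F(|T_n|\le c)-P_*(|T_n|\le c).$$

Take $\zeta=h_0v_0/4$, and let $\delta_1$ be given by Lemma 3.3.

*Case 1: $\Delta(F)\le\delta_1v_0/4$.* Choose $v'\in(v_0,v_1]$ with $\bar q^{\,2}(v'-v_0)\le\delta_1v_0/4$, and replace $q(v)$ by $q_*(v)$ for $|v|>v'$. This affects $T_n$ only if $\max(A,B)>v'$, an event of probability at most $Ce^{-\kappa n}$. We now have, on $\Omega$,

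$$\delta=R^{-1}\int_0^{v'}\{q_*^2(v)-q^2(v)\}\,1_{\{R>v\}}\,dv\le\delta_1.$$

Apply Lemma 3.3 with $d=D_q$ and $d'=D_*$. Then Fubini's theorem, Lemma 3.4(iii) and the bound $R^{-1}\le2/v_0$ give

$$\begin{aligned}
Q+Ce^{-\kappa n}&\ge E[\delta\{H(D_*)-\zeta\}1_\Omega]\\
&=\int_0^{v'}\{q_*^2(v)-q^2(v)\}\,E[R^{-1}\{H(D_*)-\zeta\}1_{\Omega\cap\{R>v\}}]\,dv\\
&\ge\tfrac12h_0\,P(R>v_0)\,\Delta(F).
\end{aligned}$$

The event $R>v_0$ requires that two disjoint cells, each of probability $\alpha<\frac12$, each contain at least $[\alpha n]$ observations. By the bivariate central limit theorem its probability has a positive limit. This proves (3.1) in Case 1.

*Case 2: $\Delta(F)>\delta_1v_0/4$.* We show that $Q$ is bounded below by a positive constant for large $n$, uniformly in such $F$ and in $c$. Take any sequences $F_n$ and $c_n$ of this kind. Along a subsequence, $y/\sqrt n\to z>0$,

$$v_0^{-1}\int_0^{v_0}q_{F_n}^2\to w<w_*:=v_0^{-1}\int_0^{v_0}q_*^2,$$

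and $(\eta D_q,\eta D_*)/\sqrt n$ converges in law to a pair $(\Lambda',\Lambda)$ with $|\Lambda'|\le|\Lambda|$. Here we have used Lemma 3.4(i) with $t_n=v_0/2$, for which the conditioning event has probability tending to 1. That lemma also shows that $\Lambda$ is symmetric and unimodal.

On $\Omega$ the terms of $Y_q$ and $Y_*$ are uniformly bounded. By the central limit theorem, applied conditionally, $(n-2k)T_n/\sqrt n$ converges in law to $\Lambda'+\sqrt{v_0w}\,Z$ under $F_n$, and to $\Lambda+\sqrt{v_0w_*}\,Z$ under $F_*$. This includes the possibility $w=0$. Hence

$$\liminf P_{F_n}(|T_n|\le c_n)\ge P(|\Lambda'+\sqrt{v_0w}\,Z|<z)\ge P(|\Lambda+\sqrt{v_0w}\,Z|<z)=\Pi(w).$$

On the other hand $P_*(|T_n|\le c_n)\to\Pi(w_*)$, and $\Pi(w_*)<\Pi(w)$ by Lemma 3.4(ii). Thus every such sequence has a subsequence along which $\liminf Q>0$, as required. □

To see that (1.4) fails for $c=\epsilon/n$, let $F$ be the law of a standard normal variable rounded to the nearest odd multiple of $\epsilon$. Its Kolmogorov distance from $\Phi$ is at most $\epsilon\phi(0)$, so $F\in\mathcal K_\epsilon(\Phi)$. For odd $n$ the trimmed sum is an odd multiple of $\epsilon$, and $P_F(|T_n|>\epsilon/n)=1$. In contrast, the local limit theorem for $Y_*$ and the tightness of $D_*/\sqrt n$ give $P_*(|T_n|>\epsilon/n)\le1-\kappa n^{-1/2}$ for large $n$.

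## 4. OTHER L-ESTIMATORS

Now let

$$T_n=n^{-1}\sum_{i=1}^n m\Big(\frac{i}{n+1}\Big)X_{i:n},$$

where $m\ge0$ has bounded variation, $m(t)=m(1-t)$ and $\int_0^1m=1$. We adopt the convention that each value of $m$ lies between its one-sided limits. If $F$ has finite variance and $m$ is continuous almost everywhere with respect to $dF^{-1}$, then by Stigler (1974, Theorem 1),

$$n\operatorname{var}_FT_n\to V(m,F)=2\int_{1/2}^1\left\{\int_{1/2}^um\,dF^{-1}\right\}^2du.\tag{4.1}$$

Here $F^{-1}(\frac12)$ is taken to be 0. Suprema of $V(m,F)$ are over those $F$ for which $F^{-1}$ and $m$ have no common discontinuity.

**THEOREM 4.1.** *For such $m$ the following are equivalent.*

(a) *The function $m$ is nonincreasing on $[\frac12,1)$. That is, it generates a mixture of trimmed means, the untrimmed mean being allowed.*

(b) *$E_F\,\ell(T_n)\le E_G\,\ell(T_n)$ for all $n$, all convex $\ell\ge0$ and all $F\preceq G$.*

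(c) *For each pair $F\preceq G$ with bounded supports, $\operatorname{var}_FT_n\le\operatorname{var}_GT_n$ for infinitely many $n$.*

*Proof.* Assume (a), and put $w_j=m(j/(n+1))/n$. In the notation of Section 2,

$$T_n=T(s,r)=\sum_i\xi_ir_i,\qquad\xi_i=s_iw_{p_i}.$$

Let $r\le r'$ be two ordered vectors of absolute values, and let $e(s)$ be the right derivative of $\ell$ at $T(s,r)$. Then

$$\ell\{T(s,r')\}-\ell\{T(s,r)\}\ge\sum_i(r_i'-r_i)\,\xi_i\,e(s).$$

So (b) will follow if $E(\xi_ie)\ge0$ for every $i$.

Since the weights are nonnegative, $e$ is nondecreasing in each $s_j$. Let $K$ and $K'$ be the numbers of positive and negative signs among $s_1,\dots,s_{i-1}$, and put $e_\pm(j)=E(e\mid K=j,\ s_i=\pm1)$. Then $e_+\ge e_-$. Changing a randomly chosen negative sign among $s_1,\dots,s_{i-1}$ shows that $e_-$ is nondecreasing. As $(K,K')$ is exchangeable,

$$\begin{aligned}
2E(\xi_ie)&=E\{w_{K+1}e_+(K)-w_{K'+1}e_-(K)\}\\
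&\ge\tfrac12E[(w_{K+1}-w_{K'+1})\{e_-(K)-e_-(K')\}].
\end{aligned}$$

The ranks $K+1$ and $K'+1$ have sum $i+1\le n+1$, so the larger is at least as close to $(n+1)/2$ as the smaller. By (a) the product inside the last expectation is nonnegative. This proves (b), and (c) is immediate from (b).

If (a) fails, then $m$ has continuity points $\frac12<t_1<t_2<1$ with $m(t_1)<m(t_2)$. Define symmetric $F\preceq G$ by setting, for $u>\frac12$,

$$F^{-1}(u)=(L+1)1_{\{u>t_2\}},\qquad G^{-1}(u)=1_{\{u>t_1\}}+L\,1_{\{u>t_2\}}.$$

As $L\to\infty$,

$$V(m,F)-V(m,G)=4L(1-t_2)\,m(t_2)\{m(t_2)-m(t_1)\}+O(1).$$

This is positive for large $L$, and then (c) fails by (4.1). □

Within this class, the near-minimaxity observed by Wiens, Wu and Zhou (1998) is exact. Minimax properties of trimmed means in other settings were given by Jaeckel (1971) and Mason (1983).

**THEOREM 4.2.** *If $m$ satisfies the equivalent conditions of Theorem 4.1, then*

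$$\sup_{F\in\mathcal K_\epsilon(\Phi)}V(m,F)\ge V_{\alpha_*},$$

*with equality for the $\alpha_*$-trimmed mean.*

*Proof.* The case of equality is (1.1). By (a) there is a measure $\nu$ on $(0,1]$ with $m((1+v)/2)=\nu((v,1])$ for almost all $v$, and $\int t\,\nu(dt)=1$. For the distributions (2.2),

$$V(m,F_L)=\int_0^1\left\{\int q_{F_L}(\min(v,t))\,\nu(dt)\right\}^2dv.$$

Let $L\to\infty$. If $\nu$ charges $[1-2\epsilon,1]$, the limit is infinite. Otherwise transfer $\nu$ to $(a,\infty)$ by the map $q_*$, and put $X=q_*(|U_1|)$ and $\psi_t=\min(X,t)$. By monotone convergence the limit is $E\psi^2$, where

$$\psi=\int\psi_t\,\nu(dt),\qquad\int P(X\le t)\,\nu(dt)=1.$$

The point $b=\Phi^{-1}(1-\alpha_*+\epsilon)$ minimizes $E\psi_t^2/P(X\le t)^2$ over $t\in(a,\infty)$, and the minimum is $V_{\alpha_*}$. Put $\lambda=E\psi_b^2/P(X\le b)$. Stationarity at $b$ gives $bP(X>b)=2\lambda\phi(b)$. Define

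$$\Gamma(t)=E(\psi_b\psi_t)-\lambda P(X\le t).$$

On $[a,b]$ we find that $\Gamma'(t)=2(1-\lambda)\{\phi(t)-\phi(b)\}$. Since $\Gamma(a)>0=\Gamma(b)$, it follows that $\lambda>1$ and that $\Gamma\ge0$ on $[a,b]$.

On $[b,\infty)$ we have $\Gamma'(t)=2\phi(t)\{b\rho(t)-\lambda\}$, where $\rho(t)=P(X>t)/\{2\phi(t)\}$. Now $\rho'(t)=t\rho(t)-1$ and $b\rho(b)=\lambda>1$, so $\rho$ increases on $[b,\infty)$. Hence $\Gamma\ge0$ there too.

Integrating with respect to $\nu$ gives $E(\psi_b\psi)\ge\lambda$. By the Cauchy–Schwarz inequality, $E\psi^2\ge\lambda^2/E\psi_b^2=V_{\alpha_*}$. □
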